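# A SHORT PROOF OF THE YE–DUAN EXPANSIONS FOR THE GENERAL TRANSFORMATION MODEL

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the asymptotic expansions for Ye and Duan's estimators of the error distribution $F$ and the transformation $\Lambda$ in the model
> $$\Lambda(Y)=Z+\varepsilon .$$
> As in their work, $Z$ is observed and has a density bounded away from zero and infinity on $[0,1]$, the error density is Lipschitz and positive on the relevant range, and the number of bins is of order $n^r$ with $1/4<r<1/3$. The proof rests on one local expansion, and every stochastic remainder is controlled by Bernstein's inequality. It exposes a nonrandom bias missing from the published statements. This bias is negligible if the design density has bounded variation, but a continuous design density can destroy the $n^{-1/2}$ rate. We expand the estimator of $F$, bias included, under the original assumptions, and the estimator of $\Lambda$ whenever the bias for $F$ is negligible.

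*AMS subject classifications.* Primary 62G20; secondary 62G05, 62G30.

*Key words and phrases.* Transformation model, shifted median estimator, binning bias, Bernstein's inequality, weak convergence.

## 1. Introduction

Suppose that a response $Y$ is related to an observed index $Z$ by

$$\Lambda(Y)=Z+\varepsilon, \tag{1}$$

where $\Lambda$ is strictly increasing and $\varepsilon$ is independent of $Z$, with distribution function $F$ and median zero. Both $\Lambda$ and $F$ are unknown. In regression, $Z=\mathbf X\boldsymbol\beta$ with $\boldsymbol\beta$ known.

Doksum (1987) estimated $\Lambda$ for known $F$. Horowitz (1996) reached the rate $n^{-1/2}$ for both functions by way of kernel estimates of derivatives. Ye and Duan (1997) avoided derivatives by binning the data and shifting the bin medians. Their main result, Theorem 1, gives a uniform linear representation and a Gaussian limit for the estimator of $F$. Their Corollary 1 widens its range, and their Theorem 2 deduces the corresponding result for $\Lambda$. Other estimators were later studied by Chen (2002), Chiappori, Komunjer and Kristensen (2015) and Colling and Van Keilegom (2019). For the estimators of Ye and Duan, the original proof is the only one we know.

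That proof uses eight lemmas for Theorem 1 and four more for Theorem 2. It treats the medians, the shifted counts and the random denominators separately. It draws on the empirical process theory of Pollard (1984) and Pakes and Pollard (1989), and on a uniform Bahadur representation whose proof is only indicated. General representations of this kind now exist [Guerre and Sabbah (2012) and Cattaneo, Feng and Shigida (2024)], but quoting one would still leave the shifted counts and their sum to be analyzed.

The proof below uses three short lemmas, all proved in full. Two observations account for the saving. First, a single expansion of the empirical distribution function in a window handles the medians, the shifted counts, the denominators and the estimator of $\Lambda$. Second, the sum over windows is one empirical average, in which the shifted median curve is monotone in the shift and the weights are periodic in it. Uniformity in the shift is then an elementary count. The only substantial results quoted are Bernstein's inequality, the central limit theorem and the equicontinuity criterion for weak convergence.

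The published theorems need a correction. They assume no smoothness of the design density, and in that generality they are false (Section 4). We keep the original assumptions and compute the missing bias exactly. Our Theorem 1 therefore contains theirs in every case in which theirs is true.

Several ingredients are classical. Locating a quantile by monotonicity and an exponential bound is the method of Bahadur (1966), on which Ye and Duan also rely. Bounds for small intervals and rectangles are studied by Stute (1982) and Einmahl and Ruymgaart (1987). Our comparison of two windows is a local form of the linearization of an empirical ROC curve [Hsieh and Turnbull (1996)]. Lemma 1 is an easy case of chaining with brackets [Ossiander (1987)].

Section 2 recalls the estimators, Section 3 states the results and Section 4 gives the counterexample. The proofs are in the Appendix.

## 2. The estimators

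Let $\delta_n=[cn^r]$, with $c>0$, and $h=1/\delta_n$. A *window* is an interval $I(x)=(x-h/2,x+h/2)$ contained in $[0,1]$. The *bins* are the windows centered at $x_j=(j-1/2)h$, $1\le j\le\delta_n$.

Let $\#I(x)$ be the number of $z_i$ in $I(x)$, and let $\hat G(\cdot\mid x)$ be the empirical distribution function of the corresponding $y_i$. A sample quantile $\hat q_p(x_j)$ is any point at which $\hat G(\cdot\mid x_j)$ is within $1/\#I(x_j)$ of $p$. We write "ave" for an arithmetic mean.

The median of $Y$ given $Z=x$ is the $F(t)$-quantile of $Y$ given $Z=x-t$. Accordingly, fix $0<\eta<1$, let $J(t)$ be the set of $j\in\{1,\dots,\delta_n\}$ with $I(x_j-t)\subset[0,1]$, and put

$$\hat F(t)=\operatorname*{ave}_{j\in J(t)}\hat G\big(\hat q_{1/2}(x_j)\mid x_j-t\big),\qquad |t|\le\eta. \tag{2}$$

For $t\le0$ this is formula (6) of Ye and Duan, and for $t>0$ it is the mirror image. Larger arguments are reached recursively from the *anchors* $t_0=\pm k\eta$, $k=1,2,\dots$, by

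$$\hat F(t_0+s)=\operatorname*{ave}_{j\in J(s)}\hat G\big(\hat q_{\hat F(t_0)}(x_j)\mid x_j-s\big),\qquad 0<\pm s\le\eta. \tag{3}$$

Finally, fix $\gamma>0$ and let $\hat F^{-1}(p)=\inf\{t\in[-\gamma,\gamma]:\hat F(t)\ge p\}$. With $\hat p_j=\hat G(y\mid x_j)$, the transformation is estimated by

$$\hat\Lambda(y)=\operatorname*{ave}_{j\in\hat S}\big\{x_j+\hat F^{-1}(\hat p_j)\big\},\qquad \hat S=\{j:\hat F(-\gamma)<\hat p_j<\hat F(\gamma)\}. \tag{4}$$

REMARK. In (3) the shift is measured from the anchor, which is how formula (7) of Ye and Duan has to be read. In (2) we divide by the number of terms, as their definition does. Their later replacement of this number by $\delta_n(1-|t|)$ would add an error of order $h$, which is not negligible.

## 3. Theoretical results

The following conditions are in force throughout.

ASSUMPTION 1. The pairs $(z_i,y_i)$ are independent copies of $(Z,Y)$ in (1). The variable $Z$ has a density $d$ on $[0,1]$ with $0<m_d\le d\le M_d<\infty$.

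ASSUMPTION 2. $F$ has a Lipschitz density $f$, with $F(0)=1/2$ and $f(0)>0$.

ASSUMPTION 3. $1/4<r<1/3$.

These follow from the five assumptions of Ye and Duan, whose bound on $F''$ we read in absolute value. Their smoothness conditions on $\Lambda$ are not needed.

The bias arises because the mean of $Z$ in a window need not be the center of the window. Define

$$\alpha(x)=E\{Z-x\mid Z\in I(x)\},\qquad b_{1n}(t)=\operatorname*{ave}_{j\in J(t)}\{\alpha(x_j)-\alpha(x_j-t)\}. \tag{5}$$

Both are at most $h$ in absolute value. With $d=0$ off $[0,1]$, let $\omega(h)=\sup_{|v|\le h}\int|d(z+v)-d(z)|\,dz$. By continuity of translation in $L^1$, $\omega(h)\to0$. The bias will be negligible if

$$h\,\omega(h)=o(n^{-1/2}). \tag{6}$$

This holds when $d$ has bounded variation, and in particular when it is Lipschitz on $[0,1]$, because then $\omega(h)=O(h)$.

For the random part, let $K_t=\{z\in[0,1]:z+t\in[0,1]\}$ and

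$$\begin{aligned}W_n(K,u)&=n^{-1/2}\sum_{z_i\in K}\frac{1(\varepsilon_i\le u)-F(u)}{d(z_i)},\\ H_{1n}(t)&=\frac1{1-|t|}\Big\{W_n(K_t,t)-\frac{f(t)}{f(0)}W_n(K_{-t},0)\Big\}.\end{aligned} \tag{7}$$

Weak convergence is always with respect to the supremum norm.

**THEOREM 1.** *Under Assumptions 1–3, $\hat F$ is uniformly consistent on $[-\eta,\eta]$, and uniformly on this interval*

$$\hat F(t)-F(t)=f(t)b_{1n}(t)+n^{-1/2}H_{1n}(t)+o_p(n^{-1/2}). \tag{8}$$

*The process $H_{1n}$ converges weakly to a tight centered Gaussian process $H_1$. For $-\eta\le t\le s\le0$, its covariance $R_1$ is given by*

$$\begin{aligned}(1+s)(1+t)R_1(s,t)={}&F(t)\{1-F(s)\}D(|t|,1)+\frac{f(s)f(t)}{4f(0)^2}D(0,1+t)\\&-\frac{f(s)F(t)}{2f(0)}D(|t|,1+s)-\frac{f(t)F(s)}{2f(0)}D(|s|,1+t),\end{aligned} \tag{9}$$

*where $D(u,v)=\int_u^v dz/d(z)$ for $u<v$ and $D(u,v)=0$ otherwise.*

*If (6) also holds, then $b_{1n}=o(n^{-1/2})$ uniformly, so that $n^{1/2}(\hat F-F)\Rightarrow H_1$. The remainder in (8) is then $o(n^{-1/2})$ almost surely.*

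For $t\le0$, the two terms of $H_{1n}$ are the processes $H_{11}^*$ and $H_{12}^*$ of Ye and Duan. Formula (9) is their (10), with the signs of the lower limits corrected. Thus their representation holds, uniformly in probability, if and only if $fb_{1n}=o(n^{-1/2})$ uniformly on $[-\eta,0]$. In that case the rest of their theorem follows as well.

**COROLLARY 1.** *Let Assumptions 1–3 hold. Let $U$ be a compact interval containing $0$, and suppose that $f$ is positive at the anchors used to reach its points. For $t=t_0+s$ as in (3), define $b_{1n}(t)=b_{1n}(t_0)+b_{1n}(s)$ and*

$$H_{1n}(t)=\frac{f(t)}{f(t_0)}H_{1n}(t_0)+\frac1{1-|s|}\Big\{W_n(K_s,t)-\frac{f(t)}{f(t_0)}W_n(K_{-s},t_0)\Big\}. \tag{10}$$

*Then the conclusions of Theorem 1, other than formula (9), extend to $U$.*

To state the result for $\hat\Lambda$, write $\tau=\Lambda(y)$ and $A_y=[0,1]\cap[\tau-\gamma,\tau+\gamma]$. Let $R(y)$ be the length of $A_y$, and let $b_{2n}(y)$ be the average of $-\alpha(x_j)$ over $x_j\in A_y$.

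**THEOREM 2.** *Let Assumptions 1–3 hold. Suppose that, on $[-\gamma,\gamma]$, $f$ is positive and $b_{1n}=o(n^{-1/2})$ uniformly. Then, uniformly for $\Lambda(y)$ in a compact subinterval of $(-\gamma,1+\gamma)$,*

$$\hat\Lambda(y)-\Lambda(y)=b_{2n}(y)+n^{-1/2}H_{2n}(y)+o_p(n^{-1/2}), \tag{11}$$

*where*

$$H_{2n}(y)=\frac1{R(y)}\bigg\{n^{-1/2}\sum_{z_i\in A_y}\frac{1(\varepsilon_i\le\tau-z_i)-F(\tau-z_i)}{f(\tau-z_i)\,d(z_i)}-\int_{A_y}\frac{H_{1n}(\tau-z)}{f(\tau-z)}\,dz\bigg\}.$$

*On this range $\hat\Lambda$ is uniformly consistent, and $H_{2n}$ converges weakly to a tight centered Gaussian process $H_2$.*

*Under (6), both $b_{1n}$ and $b_{2n}$ are uniformly $o(n^{-1/2})$, so that $n^{1/2}(\hat\Lambda-\Lambda)\Rightarrow H_2$. The remainder in (11) is then $o(n^{-1/2})$ almost surely.*

The hypothesis on $b_{1n}$ says that $\hat F$ has its representation without bias, which is also the starting point of the published proof for $\hat\Lambda$. The factor $1/R(y)$ on the integral was dropped in formula (12) of Ye and Duan.

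SKETCH OF THE PROOFS. There are three steps.

1. In each window, the empirical distribution function of $\Lambda(Y)$ is locally a straight line, up to an error $o(n^{-1/2})$. Its slope is given by $f$, and only its intercept is random. Curvature is negligible because $r>1/4$, and random oscillation is negligible because $r<1/3$.
2. The line for a bin determines the bin median. The line for the shifted window then determines the corresponding term of (2).
3. The intercepts add up to the processes $W_n$.

The same steps give Corollary 1. Theorem 2 needs in addition one inversion of $\hat F$.

## 4. A counterexample

If $d$ oscillates with period $h$, the offsets $\alpha(x_j)$ can all have the same sign. A single density can behave in this way for infinitely many values of $h$. Take

$$d(z)=1+\sum_{k\ge3}2^{-k}\sin(2\pi k!\,z),\qquad 0\le z\le1 .$$

This density is continuous and lies between $3/4$ and $5/4$.

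**PROPOSITION 1.** *For this density, under Assumptions 1–3, there is a sequence of sample sizes along which*

$$n^{1/2}\sup_{-\eta\le t\le0}|\hat F(t)-F(t)|\to\infty\quad\text{almost surely}.$$

*If $\gamma\le\eta$, $f>0$ on $[-\gamma,\gamma]$ and $-\gamma<\Lambda(y)<1+\gamma$, then also $n^{1/2}\{\hat\Lambda(y)-\Lambda(y)\}\to\infty$ almost surely along this sequence.*

With $\Lambda(y)=y$ and normal errors, the example meets all five assumptions of Ye and Duan. Hence neither of their theorems holds without a further condition or a bias term.

## APPENDIX

Put $T=\Lambda(Y)=Z+\varepsilon$ and $a=\{\log n/(nh)\}^{1/2}$. Assumption 3 gives

$$n^{-1/2}=o(a),\qquad a=o(h),\qquad h^2+a^{3/2}+(nh)^{-1}=o(n^{-1/2}). \tag{12}$$

All order symbols are uniform in the free variables. Those without the subscript $p$ hold almost surely. The letter $C$ denotes a constant that may change from line to line. Note that $f$, being a Lipschitz density, is bounded.

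Let $P$ be the law of $(Z,\varepsilon)$, $P_n$ the empirical measure and $\mathbb G_n=n^{1/2}(P_n-P)$. Let $\hat G_x$ be the empirical distribution function of $T$ in the window $I(x)$, so that $\hat G(y\mid x)=\hat G_x(\Lambda(y))$. With $\bar d(x)$ the mean of $d$ over $I(x)$, define

$$\xi_x(\theta,u)=\frac1{h\bar d(x)}(P_n-P)\big[1(Z\in I(x))\{1(T\le\theta)-F(u)\}\big].$$

Lemma 2 shows that $\xi=O(a)$ and that, for $\theta=x+u+O(h)$ and $v=O(a)$,

$$\hat G_x(\theta+v)-F(u)=f(u)\{\theta+v-x-u-\alpha(x)\}+\xi_x(\theta,u)+o(n^{-1/2}). \tag{13}$$

Since (13) is uniform, $v$ may depend on the data.

We also use one deterministic bound. For any collection of disjoint windows $I(x)$,

$$\sum_x\int_{I(x)}\Big|\frac{d(z)}{\bar d(x)}-1\Big|\,dz\le\frac1{m_dh}\iint_{|z-z'|\le h}|d(z)-d(z')|\,dz\,dz'\le\frac{2\omega(h)}{m_d}. \tag{14}$$

A *bracket* of width $\rho$ is a set $\{g:g^-\le g\le g^+\}$ with $P(g^+-g^-)\le\rho$. Call a class of functions, possibly depending on $n$, *tame* if for every $0<\rho\le1/2$ it is covered by at most $\rho^{-V}$ brackets of width $\rho$ with $|g^\pm|\le C$. Here $V$ and $C$ do not depend on $n$ or $\rho$. Three simple rules will be used.

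- A uniformly bounded family that is monotone in a real parameter is tame. Group its members according to which interval of length $\rho$ contains $Pg$, and take the infimum and supremum of each group.
- A uniformly bounded family that is uniformly Lipschitz in a bounded real parameter is tame. Use a grid of parameter values.
- Sums, differences and products of two tame classes are tame. Apply the operation to the ends of two brackets, and take the least and greatest of the four results.

**PROOF OF THEOREM 1.** Put $\theta_j=x_j+\alpha(x_j)$ and define $v_j$ by $\Lambda(\hat q_{1/2}(x_j))=\theta_j+v_j$. In the $j$th bin, with $u=0$, (13) reads

$$\hat G_{x_j}(\theta_j+v)-\tfrac12=f(0)v+\xi_{x_j}(\theta_j,0)+o(n^{-1/2}).$$

For a large constant $C$, the right side is eventually above $a$ at $v=Ca$ and below $-a$ at $v=-Ca$. The left side is nondecreasing in $v$ and is $O(1/(nh))$ at $v=v_j$. Hence $|v_j|\le Ca$, and we may take $v=v_j$ in (13), both in the bin and in the shifted window:

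$$\begin{aligned}0&=f(0)v_j+\xi_{x_j}(\theta_j,0)+o(n^{-1/2}),\\ \hat G_{x_j-t}(\theta_j+v_j)-F(t)&=f(t)\{v_j+\alpha(x_j)-\alpha(x_j-t)\}+\xi_{x_j-t}(\theta_j,t)+o(n^{-1/2}).\end{aligned} \tag{15}$$

Eliminating $v_j$ and averaging gives

$$\hat F(t)-F(t)-f(t)b_{1n}(t)=\operatorname*{ave}_{j\in J(t)}\Big\{\xi_{x_j-t}(\theta_j,t)-\frac{f(t)}{f(0)}\xi_{x_j}(\theta_j,0)\Big\}+o(n^{-1/2}). \tag{16}$$

In particular,

$$\hat F(t)=F(t)+f(t)b_{1n}(t)+O(a)=F(t)+O(h), \tag{17}$$

which proves consistency. Lemma 3 with $t_0=0$ turns (16) into (8), with an almost sure remainder under (6).

For weak convergence we use the standard criterion [van der Vaart and Wellner (1996), Section 1.5]. Bounded processes on a compact interval converge to a tight limit if their finite-dimensional laws converge and, for every $\rho_n\to0$, their oscillation over distances at most $\rho_n$ tends to zero in probability.

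By (7), $H_{1n}(t)=\mathbb G_n\psi_t$, where the functions $\psi_t$ do not depend on $n$, form a tame class and satisfy $P|\psi_s-\psi_t|\le C|s-t|$. The central limit theorem gives the first condition, with a Gaussian limit. Lemma 1, applied to the differences $\psi_s-\psi_t$, gives the second. Formula (9) follows from

$$\operatorname{Cov}\{W_n(K,u),W_n(K',u')\}=F(u)\{1-F(u')\}\int_{K\cap K'}\frac{dz}{d(z)},\qquad u\le u'.$$

Finally, $\alpha(x)=h^{-1}\int_{I(x)}(z-x)\{d(z)/\bar d(x)-1\}\,dz$. By (14), the sum of $|\alpha(x)|$ over disjoint windows is at most $\omega(h)/m_d$. The number of terms in (5) is of order $1/h$, so $b_{1n}=O(h\omega(h))$. □

**PROOF OF COROLLARY 1.** We argue by induction over the anchors. Suppose that (8) and (17) hold at $t_0$, and put

$$e_n=\hat F(t_0)-F(t_0)-f(t_0)b_{1n}(t_0).$$

Then $e_n=O(a)$ and $e_n=n^{-1/2}H_{1n}(t_0)+o_p(n^{-1/2})$.

Take $\theta_j=x_j+\alpha(x_j)+t_0+b_{1n}(t_0)$, and define $v_j$ by $\Lambda(\hat q_{\hat F(t_0)}(x_j))=\theta_j+v_j$. By (13) with $u=t_0$,

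$$\hat G_{x_j}(\theta_j+v)-\hat F(t_0)=f(t_0)v+\xi_{x_j}(\theta_j,t_0)-e_n+o(n^{-1/2}).$$

Monotonicity gives $v_j=O(a)$ as before. For $t=t_0+s$, the pair (15) becomes

$$\begin{aligned}e_n&=f(t_0)v_j+\xi_{x_j}(\theta_j,t_0)+o(n^{-1/2}),\\ \hat G_{x_j-s}(\theta_j+v_j)-F(t)&=f(t)\{v_j+b_{1n}(t_0)+\alpha(x_j)-\alpha(x_j-s)\}\\&\qquad+\xi_{x_j-s}(\theta_j,t)+o(n^{-1/2}).\end{aligned}$$

Eliminate $v_j$ and average over $J(s)$. This gives (17) at $t$ and, by Lemma 3, it gives (8) with $H_{1n}$ as in (10).

The braces in (10) vanish at $s=0$, so the bound $P|\psi_t-\psi_{t'}|\le C|t-t'|$ persists across the anchors. The remaining assertions follow as in Theorem 1. □

**PROOF OF THEOREM 2.** Put $u_j=\tau-x_j$, $\xi_j=\xi_{x_j}(\tau,u_j)$ and $S=\{j:|u_j|\le\gamma\}$. For $j\in\hat S$ let $\hat u_j=\hat F^{-1}(\hat p_j)$. Then $\hat\Lambda(y)-\Lambda(y)$ is the average of $\hat u_j-u_j$ over $\hat S$. By (13) with $v=0$,

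$$\hat p_j=F(u_j)-f(u_j)\alpha(x_j)+\xi_j+o(n^{-1/2})=F(u_j)+O(h). \tag{18}$$

We first record two consequences of (17) and (18), using that $f$ is bounded away from zero on a neighborhood of $[-\gamma,\gamma]$.

(a) An index in exactly one of $S$ and $\hat S$ has $|u_j|=\gamma+O(h)$. There are only $O(1)$ such indices.

(b) For $j\in\hat S$, every neighborhood of $\hat u_j$ in $[-\gamma,\gamma]$ contains a point where $\hat F\ge\hat p_j$ and a point where $\hat F<\hat p_j$. Hence $F(\hat u_j)=F(u_j)+O(h)$, and so $\hat u_j-u_j=O(h)$.

For $j\in S$ and $t\in[-\gamma,\gamma]$ with $t-u_j=O(h)$, Corollary 1, the hypothesis on $b_{1n}$ and the equicontinuity of $H_{1n}$ give

$$\hat F(t)=F(u_j)+f(u_j)(t-u_j)+n^{-1/2}H_{1n}(u_j)+o_p(n^{-1/2}).$$

Apply this at the two kinds of points in (b), and compare with (18). For $j\in S\cap\hat S$ we get

$$\hat u_j-u_j=-\alpha(x_j)+\frac{\xi_j-n^{-1/2}H_{1n}(u_j)}{f(u_j)}+o_p(n^{-1/2}).$$

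The left side is $O(h)$ on $\hat S$, and each term on the right is $O_p(h)$ on $S$. Also $h|S|=R(y)+O(h)$, with $R(y)$ bounded away from zero. By (a), changing the index set or the divisor therefore costs only $O_p(h^2)$, and

$$\hat\Lambda(y)-\Lambda(y)=b_{2n}(y)+\frac h{R(y)}\sum_{j\in S}\frac{\xi_j-n^{-1/2}H_{1n}(u_j)}{f(u_j)}+o_p(n^{-1/2}).$$

By equicontinuity, the Riemann sum $h\sum_S H_{1n}(u_j)/f(u_j)$ differs by $o_p(1)$ from the integral in $H_{2n}$. For the other sum, let $\bar Z$ be the center of the bin containing $Z$, and put

$$\phi_\tau(z)=1(|\tau-z|\le\gamma)\,\frac{1(T\le\tau)-F(\tau-z)}{f(\tau-z)}.$$

Then $h\sum_S\xi_j/f(u_j)=(P_n-P)\{\phi_\tau(\bar Z)/\bar d(\bar Z)\}$. Continue $1/f$ as a constant on each side of $[-\gamma,\gamma]$. The classes $\{\phi_\tau(\bar Z)/\bar d(\bar Z)\}$ and $\{\phi_\tau(Z)/d(Z)\}$ are then built from monotone and Lipschitz families, so they are tame. By (14), corresponding members are at $L^1(P)$ distance $O(h+\omega(h))$. Lemma 1 lets us replace the first by the second, which proves (11). Consistency follows because $|b_{2n}|\le h$.

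The process $H_{2n}$ is a normalized sum of bounded, centered, independent and identically distributed terms, so its finite-dimensional laws have Gaussian limits. Its first part is asymptotically equicontinuous in $\tau$ by Lemma 1. Its second part is Lipschitz in $\tau$ with an $O_p(1)$ constant, as the substitution $u=\tau-z$ shows. This proves weak convergence.

The bound on $\sum|\alpha(x)|$ gives $b_{2n}=O(h\omega(h))$. Under (6), the remainders above are almost sure. Indeed, (8) and (17) then give $n^{-1/2}H_{1n}=O(a)$, and each use of Lemma 1 in the proof of (11) has $\sigma_n\log n\to0$. □

**PROOF OF PROPOSITION 1.** For each large $k$ choose $n$ with $\delta_n=k!$, and put $\kappa=2^{-k}h/(2\pi)$. Since $2^k=n^{o(1)}$ and $r<1/3$, we have $a=o(\kappa)$. In particular $n^{1/2}\kappa\to\infty$.

Consider $\int_{I(x)}(z-x)d(z)\,dz$. The term of index $k$ in $d$ contributes $\kappa h\cos(2\pi x/h)$. A term of index $l<k$ contributes $O(2^{-l}l!\,h^3)$, by its Lipschitz bound. A term of index $l>k$ contributes $O(2^{-l}h/l!)$, by partial integration. These errors add up to $O(\kappa h/k)$, so

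$$\alpha(x)=\kappa\{\cos(2\pi x/h)+o(1)\}/\bar d(x),\qquad 4/5\le1/\bar d(x)\le4/3.$$

The cosine equals $-1$ at $x_j$ and $+1$ at $x_j+h/2$. Thus $b_{1n}(-h/2)\le-\kappa$ eventually, and (17) proves the first assertion.

For the second, note that $-\alpha(x_j)\ge\{4/5+o(1)\}\kappa$, while $b_{1n}(t)\le\{4/3-4/5+o(1)\}\kappa$ for all $|t|\le\eta$. Statements (17), (18) and (a) did not use the hypothesis on $b_{1n}$. They show that eventually $\hat S$ is nonempty and

$$\hat F(t)\le F(t+0.6\kappa)\quad(|t|\le\gamma),\qquad \hat p_j\ge F(u_j+0.7\kappa)\quad(j\in\hat S).$$

Hence $\hat u_j-u_j\ge0.1\kappa$ on $\hat S$, and $\hat\Lambda(y)-\Lambda(y)\ge0.1\kappa$. □

**LEMMA 1.** *Let $\mathcal G$ be tame and let $n^{-1}\log^3n\le\sigma_n\to0$. Then*

$$\sup\{|\mathbb G_ng|:g\in\mathcal G,\ P|g|\le\sigma_n\}$$

*tends to zero in probability. Almost surely, it is at most $C(\sigma_n\log n)^{1/2}$ for all large $n$.*

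PROOF. We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Chapter 2]: for bounded $g$ and $y>0$,

$$\Pr\big\{\mathbb G_ng>C\big((yP|g|)^{1/2}+yn^{-1/2}\big)\big\}\le e^{-y},$$

where $C$ depends only on the bound for $|g|$.

Let $\log(1/\sigma_n)\le\lambda\le2\log n$, $\rho_k=2^{-k}\sigma_n$ and $L=\lceil\log_2n\rceil$. Given $g\in\mathcal G$ with $P|g|\le\sigma_n$, let $g_k$ be the upper end of a bracket containing $g$ in a fixed cover of width $\rho_k$. With $g_{-1}=0$,

$$\mathbb G_ng\le\sum_{k=0}^L\mathbb G_n(g_k-g_{k-1})+n^{-1/2}.$$

We have $P|g_k-g_{k-1}|\le3\rho_k$. As $g$ varies, there are at most $\rho_k^{-2V}\le e^{2V(k+\lambda)}$ such differences. Apply Bernstein's inequality to each with $y=(2V+1)(k+\lambda)$. Outside an event of probability at most $\sum_ke^{-k-\lambda}\le2e^{-\lambda}$, every such $g$ satisfies

$$\mathbb G_ng\le C\sum_{k=0}^L\Big[\{\rho_k(k+\lambda)\}^{1/2}+\frac{k+\lambda}{n^{1/2}}\Big]\le C\Big\{(\sigma_n\lambda)^{1/2}+\frac{\log^2n}{n^{1/2}}\Big\}.$$

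The same holds for $-g$. Take $\lambda=\log(1/\sigma_n)$ for the first assertion. Take $\lambda=2\log n$ and use the Borel–Cantelli lemma for the second. □

**LEMMA 2.** *Almost surely, uniformly over all windows and all real $\theta$ and $u$,*

$$\#I(x)=nh\bar d(x)\{1+O(a)\},\qquad \xi_x(\theta,u)=O(a).$$

*For each fixed $C$, (13) holds uniformly over $|\theta-x-u|\le Ch$ and $|v|\le Ca$.*

PROOF. The indicators of the rectangles $B=\{Z\in I(x),\ \theta<T\le\theta'\}$, $-\infty\le\theta<\theta'\le\infty$, are products of four monotone families, so they form a tame class. All these rectangles have probability $O(h)$, and those of height $O(a)$ have probability $O(ha)$. By Lemma 1, $(P_n-P)B/h$ is $O(a)$ in the first case and $O(a^{3/2})$ in the second. This proves the two displayed bounds and shows that

$$\xi_x(\theta+v,u)=\xi_x(\theta,u)+O(a^{3/2}).$$

By the definition of $\xi$,

$$\frac{\#I(x)}{nh\bar d(x)}\{\hat G_x(\theta+v)-F(u)\}=E\{F(\theta+v-Z)-F(u)\mid Z\in I(x)\}+\xi_x(\theta+v,u).$$

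On the window, $\theta+v-Z=u+O(h)$. Since $f$ is Lipschitz, the expectation equals $f(u)\{\theta+v-x-u-\alpha(x)\}+O(h^2)$. The right side is thus $O(h)$, so removing the factor $1+O(a)$ on the left costs $O(ah)$. All three errors are $o(n^{-1/2})$ by (12). □

**LEMMA 3.** *Fix $t_0$. For each $n$, let $\theta_1\le\dots\le\theta_{\delta_n}$ be nonrandom, with $\theta_j=x_j+t_0+O(h)$. Then, uniformly in $|s|\le\eta$,*

$$\begin{aligned}n^{1/2}(1-|s|)\operatorname*{ave}_{j\in J(s)}\xi_{x_j-s}(\theta_j,t_0+s)&=W_n(K_s,t_0+s)+o_p(1),\\ n^{1/2}(1-|s|)\operatorname*{ave}_{j\in J(s)}\xi_{x_j}(\theta_j,t_0)&=W_n(K_{-s},t_0)+o_p(1).\end{aligned}$$

*Under (6), the remainders tend to zero almost surely.*

PROOF. Since $h|J(s)|=1-|s|+O(h)$ and $\xi=O(a)$, we may replace $(1-|s|)\operatorname{ave}$ by $h\sum$, at a cost $O(n^{1/2}ha)=o(1)$.

Let $M$ be a nondecreasing function equal to $\theta_j$ on the $j$th bin. Let $w_s(z)=1/\bar d(x)$ if $z$ lies in a window $I(x)$ with $x\in x_1-s+h\mathbb Z$, and let $w_s(z)=0$ otherwise. The first left side is now exactly $\mathbb G_ng_s$, while $W_n(K_s,t_0+s)=\mathbb G_ng_s^*$, where

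$$\begin{aligned}g_s&=1(Z\in K_s)\,w_s(Z)\,\{1(T\le M(Z+s))-F(t_0+s)\},\\ g_s^*&=1(Z\in K_s)\,d(Z)^{-1}\{1(\varepsilon\le t_0+s)-F(t_0+s)\}.\end{aligned}$$

These functions are close. Almost everywhere on $K_s$ we have $M(z+s)=z+t_0+s+O(h)$, so the indicators in braces disagree with probability $O(h)$. By (14), $P|w_s(Z)-1/d(Z)|\le h+2\omega(h)/m_d$. Hence $P|g_s-g_s^*|=O(h+\omega(h))$.

The two classes are also tame. Apart from $w_s$, they are built from families monotone in $s$, so only $w_s$ needs an argument. It has period $h$ in $s$, so besides $w_0$ it suffices to consider $0<s<h$. As $s$ runs through a subinterval of length $\rho h$, the ends of the windows sweep a set of length at most $\rho$. A point $z$ outside this set stays in the same sliding window, or in none. The mean $\bar d$ of that window changes by at most $M_d\rho$, so $w_s(z)$ changes by $O(\rho)$. Thus $O(1/\rho)$ brackets of width $O(\rho)$ cover $\{w_s\}$.

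Lemma 1 with $\sigma_n=C\{h+\omega(h)\}$ now gives the first formula. Under (6), $\sigma_n\log n\to0$, so the convergence is almost sure.

The second left side is $\mathbb G_n\{1(Z\in K')g_0\}$, where $K'$ is the interval spanned by the bins indexed by $J(s)$. This interval differs from $K_{-s}$ by a set of length at most $h$. The same application of Lemma 1 therefore replaces $1(Z\in K')g_0$ by $1(Z\in K_{-s})g_0^*$. □
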